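# A √k barrier for the stability of ℓ₁ minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Φ be a real d × N matrix of rank d < N whose columns have norm at most 1. We consider decoders which minimise ‖z‖₁ + F(y − Φz), where F ≥ 0 is any closed convex function with F(0) = 0. They include basis pursuit, the square-root Lasso and ℓ₁ minimisation with auxiliary columns. We prove that if such a decoder recovers all k-sparse vectors, then its Lipschitz constant, taken over all minimisers, is at least √k. Examples attain this order. For restricted isometries we also find the smallest Lipschitz constant, up to factors 1 ± δ, of an arbitrary decoder which recovers k-sparse vectors and has s-sparse values.

## 1 Introduction

In compressed sensing one observes $y=\Phi x+e$, where $x\in\mathbb R^N$ is a signal, $\Phi$ is a $d\times N$ matrix with columns $\phi_j$, and $e$ is noise. A decoder $\Delta$ turns $y$ into an approximation of $x$. We write $\Sigma_k$ for the set of vectors with at most $k$ non-zero coordinates and $\sigma^1_k(x)$ for the $\ell_1$ distance from $x$ to $\Sigma_k$. The matrix has RIP$(k,\delta)$ if
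$$(1-\delta)\|x\|_2\le\|\Phi x\|_2\le(1+\delta)\|x\|_2\qquad\text{for }x\in\Sigma_k .$$

By a *fidelity* we mean a convex, lower semicontinuous function $F:\mathbb R^d\to[0,\infty]$ with $F(0)=0$. It may depend on $\Phi$. It defines the decoder
$$\Delta_F(y)=\operatorname{Argmin}\{\|z\|_1+F(y-\Phi z):z\in\mathbb R^N\}.\tag{1}$$
Several standard methods have this form. Taking $F=\infty$ away from the origin gives basis pursuit, denoted $\Delta_1$. Taking $F=0$ on the euclidean ball of radius $\epsilon$ and $F=\infty$ elsewhere gives the decoder $\Delta^\epsilon$ of [4]. The choices $F=\lambda\|\cdot\|_2^2$ and $F=\lambda\|\cdot\|_2$ give the Lasso and the square-root Lasso [2]. Finally, $F(r)=\min\{\|v\|_1:\Psi v=r\}$ gives the procedure of [16], in which auxiliary columns $\Psi$ are appended to $\Phi$ and their coefficients are then discarded.

Given a norm $\|\cdot\|$ on $\mathbb R^d$, we let $\operatorname{Lip}\Delta$ be the least $L$ such that
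$$\|w-w'\|_2\le L\|y-y'\|\qquad\text{whenever }w\in\Delta(y),\ w'\in\Delta(y').$$
Two known results describe how decoders react to noise of unknown size. The first is due to Wojtaszczyk [16].

**Theorem 1.1.** *Let $\Phi$ be surjective and have RIP$(2k,\delta)$ with $\delta$ small enough. Put $\|e\|_q=\min\{\|v\|_1:\Phi v=e\}$ and $\|e\|_\Phi=\max(\|e\|_2,k^{-1/2}\|e\|_q)$. Then for all $x$ and $e$*
$$\|\Delta_1(\Phi x+e)-x\|_2\le C\big(\|e\|_\Phi+k^{-1/2}\sigma_k^1(x)\big).$$

For Gaussian matrices one may replace $\|e\|_\Phi$ by $\|e\|_2$ [15]; other random matrices are treated in [7, 11]. For general RIP matrices this replacement is impossible, but it becomes possible after adding auxiliary columns [16] or passing to the square-root Lasso [13]. The second result comes from Cohen, DeVore, Petrova and Wojtaszczyk [6].

**Theorem 1.2.** *If $\Phi$ has RIP$(2k,\delta)$, then some decoder recovers every $x\in\Sigma_k$ and has Lipschitz constant at most $(1-\delta)^{-1}$ for the euclidean norm.*

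The two statements differ in kind.

- Theorem 1.1 concerns a convex program, but it controls the effect of noise only at signals which are sparse enough. It gives no bound for $\operatorname{Lip}\Delta_1$.
- Theorem 1.2 controls the effect of noise at all data, but its decoder is obtained from an extension theorem.

For polyhedral problems the set of minimisers is a Lipschitz function of the data in the Hausdorff metric, with a constant depending on the matrix [12, 18]. Local estimates for the square-root Lasso are given in [3], where it is observed to be more sensitive than the Lasso. A conflict between sparsity and a different notion of stability was found in [17], using matrices with repeated columns. We know of no earlier lower bound which grows with $k$ and holds for all matrices.

This leaves two questions.

1. Can the matrix and the fidelity be chosen so that (1) recovers $\Sigma_k$ and has a Lipschitz constant independent of $k$?
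2. How sparse can the values of a decoder with a bounded Lipschitz constant be?

Our answers are the following. In the first three, $\Phi$ is any real matrix of rank $d<N$ with $\|\phi_j\|\le1$.

1. For every fidelity, recovery of $\Sigma_k$ forces $\operatorname{Lip}\Delta_F\ge\sqrt k$. In fact, for some recovered signal, noise of relative size $k^{-1/2}$ produces a minimiser with relative error at least 1 (Theorem 2.3). The order $\sqrt k$ is attained, even with $d=O(k^4\log N)$.
2. The same bound holds for every decoder which recovers $\Sigma_k$ and is exact whenever it finds the support (Theorem 2.4). If $\Delta_1$ recovers $\Sigma_k$, the bound $\frac12\sqrt{k-1}$ holds for $\Delta_1$, $\Delta^\epsilon$ and the Lasso, however ties are broken (Corollary 2.6).
3. If $k$ is the largest sparsity recovered by $\Delta_1$ and $1\le s<k$, then its noise constant on $\Sigma_s$, from $\|\cdot\|_q$ to $\ell_1$, lies between $k/(4(k-s))$ and $3d/(k-s)$ (Theorem 2.5).
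4. Let $s\ge k$ and let $\Phi$ have RIP$(\max(2k,s+1),\delta)$. Among decoders which recover $\Sigma_k$ and take values in $\Sigma_s$, the least euclidean Lipschitz constant is $\sqrt{(s+1)/(s+1-k)}$, up to factors $1\pm\delta$ (Theorem 3.1).

## 2 General estimates

Throughout the paper $\Phi:\mathbb R^N\to\mathbb R^d$ is surjective and $N>d$. In this section $\|\cdot\|$ is any norm on $\mathbb R^d$ with $\|\phi_j\|\le1$ for all $j$. If $\|\phi_j\|_2\le1$, both $\|\cdot\|_2$ and $\|\cdot\|_\Phi$ qualify. We write $x|T$ for the restriction of $x$ to $T$ and $\mathbb R^T$ for the vectors supported in $T$.

We begin with three remarks about (1).

1. The set $\Delta_F(y)$ is non-empty, since the objective is lower semicontinuous, coercive and finite somewhere.
2. Since $\Phi$ is surjective, the sum and chain rules for subdifferentials apply [14, Theorems 23.8, 23.9]. So for $\eta\ge0$ a vector $w$ minimises $\|z\|_1+\eta\|z\|_2^2+F(y-\Phi z)$ if and only if
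$$\Phi^{\mathsf T}u-2\eta w\in\partial\|w\|_1\quad\text{for some }u\in\partial F(y-\Phi w).\tag{2}$$
Here $\partial\|w\|_1$ consists of the vectors in $[-1,1]^N$ which agree with $\operatorname{sign}w$ on $\operatorname{supp}w$.
3. We call $x$ *recovered* if $x\in\Delta(\Phi x)$. The *order* of a decoder is the largest $k$ such that all of $\Sigma_k$ is recovered. The decoder $\Delta_F$ recovers no non-zero vector of $\ker\Phi$, so its order is less than $N$.

All our lower bounds rest on a standard fact from degree theory.

**Lemma 2.1.** *Let $\#T\ge2$ and let $S$ be a euclidean sphere in $\mathbb R^T$ centred at $0$. If $f:S\to\mathbb R^T$ is continuous and takes no value in some open orthant, then $f(x)=-\alpha x$ for some $x\in S$ and $\alpha\ge0$.*

*Proof.* Otherwise $(1-\theta)x+\theta f(x)\neq0$ for all $x\in S$ and $\theta\in[0,1]$. The radial projection of $f$ onto $S$ is then homotopic to the identity. It therefore has degree 1 and is surjective, which contradicts the assumption. □

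The decoder $\Delta_F$ need not omit any orthant. The next proof shows that it does omit one near the origin.

**Proposition 2.2.** *Let $\Delta_F$ have order $k\ge1$. There are a set $T$ with $\#T=k+1$, a non-zero $x\in\mathbb R^T$, a minimiser $w\in\Delta_F(\Phi x)$ and $\alpha\ge0$ such that $w|T=-\alpha x$.*

*Proof.* Choose $x^0\in\Sigma_{k+1}$ which is not recovered. Its support $T$ has exactly $k+1$ elements. Let $O$ be the open orthant of $\mathbb R^T$ containing $x^0$.

For $0<\eta\le1$ let $w_\eta(y)$ be the unique minimiser of $\|z\|_1+\eta\|z\|_2^2+F(y-\Phi z)$. Comparison with $z=x$ gives
$$\|w_\eta(\Phi x)\|_1\le\|x\|_1+\|x\|_2^2.\tag{3}$$
The map $w_\eta$ is continuous. Indeed, the minimal value is a finite convex function of $y$, so it is continuous. If $y_n\to y$, the sequence $w_\eta(y_n)$ is bounded, and by lower semicontinuity each of its cluster points is the minimiser for $y$.

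We claim that there is $R>0$ such that
$$w_\eta(\Phi x)|T\notin O\qquad\text{whenever }\|x\|_2\le R,\ 0<\eta\le1.\tag{4}$$
If not, there are $x_n\to0$ and $\eta_n\in(0,1]$ such that $w_n=w_{\eta_n}(\Phi x_n)$ satisfies $w_n|T\in O$. By (3) we have $w_n\to0$. By (2) there are $u_n\in\partial F(\Phi(x_n-w_n))$ such that $\Phi^{\mathsf T}u_n-2\eta_nw_n$ lies in $[-1,1]^N$ and equals $\operatorname{sign}x^0$ on $T$.

As $\Phi^{\mathsf T}$ is injective, $(u_n)$ is bounded. Let $u$ be a cluster point. The graph of $\partial F$ is closed [14, Theorem 24.4], so $u\in\partial F(0)$. Also $\Phi^{\mathsf T}u\in\partial\|x^0\|_1$. Now (2) with $\eta=0$ says that $x^0$ is recovered. This contradiction proves (4).

Apply Lemma 2.1 to $x\mapsto w_\eta(\Phi x)|T$ on the sphere of radius $R$ in $\mathbb R^T$. We obtain $x_\eta$ and $\alpha_\eta\ge0$ such that $v_\eta=w_\eta(\Phi x_\eta)$ satisfies $v_\eta|T=-\alpha_\eta x_\eta$. By (3) we may choose a sequence $\eta\to0$ along which $x_\eta\to x$, $v_\eta\to w$ and $\alpha_\eta\to\alpha$. Then $\|x\|_2=R$ and $w|T=-\alpha x$.

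It remains to see that $w$ is a minimiser. For any $z$, comparison of $v_\eta$ with $z_\eta=z+x_\eta-x$ gives
$$\|v_\eta\|_1+F(\Phi(x_\eta-v_\eta))\le\|z_\eta\|_1+\eta\|z_\eta\|_2^2+F(\Phi(x-z)).$$
We pass to the limit, using lower semicontinuity on the left, and get $w\in\Delta_F(\Phi x)$. □

**Theorem 2.3.** *Let $F$ be any fidelity and let $\Delta_F$ have order $k\ge1$. There are a non-zero recovered signal $z\in\Sigma_k$, a multiple $e$ of one column of $\Phi$, and $w\in\Delta_F(\Phi z+e)$ such that*
$$\|e\|\le\frac{\|z\|_2}{\sqrt k}\qquad\text{and}\qquad\|w-z\|_2\ge\|z\|_2.\tag{5}$$
*In particular $\operatorname{Lip}\Delta_F\ge\sqrt k$.*

*Proof.* Take $T,x,w$ from Proposition 2.2 and let $l\in T$ minimise $|x_l|$. Put $z=x|(T\setminus\{l\})$ and $e=x_l\phi_l$. Then $z\ne0$, and $z$ is recovered because it lies in $\Sigma_k$. We have $\Phi z+e=\Phi x$ and $\|z\|_2^2\ge kx_l^2\ge k\|e\|^2$. On the support of $z$ we have $w-z=-(1+\alpha)z$, which gives the second inequality. □

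The theorem is consistent with Theorem 1.1, because the order exceeds the sparsity covered there. For fidelities designed to handle unknown noise, the excess can be only a constant factor. Suppose that $F\le\lambda\|\cdot\|_2$ and that $\Phi$ has RIP$(m,\delta)$ with $m>(1+\delta)^2\lambda^2$. Every $u\in\partial F(0)$ has $\|u\|_2\le\lambda$, so $\Phi^{\mathsf T}u$ cannot have $m$ coordinates of modulus 1. By (2) the order is less than $m$. Thus the square-root Lasso, tuned for sparsity $s$ by $\lambda=C\sqrt s$, is unstable at a signal with $O(s)$ non-zero coordinates, provided $\Phi$ has RIP of a sufficiently large multiple of $s$.

Convexity can be replaced by an assumption of another type. We call a single-valued decoder *unbiased* if
$$\operatorname{supp}x\subset\operatorname{supp}\Delta(\Phi x)\quad\text{implies}\quad\Delta(\Phi x)=x.$$
This holds if $\Delta(y)$ is always the least squares fit of $y$ by some linearly independent columns.

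It also holds for every continuous decoder with values in $\Sigma_d$ which satisfies $\Phi\Delta(y)=y$. To see this, take $y$ outside the finitely many proper subspaces spanned by columns. The columns used by $\Delta(y)$ must then form a basis. Such $y$ are dense, so by continuity the columns used are linearly independent for every $y$.

**Theorem 2.4.** *An unbiased decoder $\Delta$ of order $k\ge1$ has $\operatorname{Lip}\Delta\ge\sqrt k$. If it is continuous, the whole conclusion of Theorem 2.3 holds for it.*

*Proof.* We may assume that $\Delta$ is continuous. As $\Phi$ is not injective, $k<N$. Choose $x^0,T,O$ as in Proposition 2.2.

The recovered points of $O$ form a relatively closed set. This set is also open: if $x'\in O$ is close to a recovered point of $O$, then $\Delta(\Phi x')$ vanishes nowhere on $T$, so $x'$ is recovered. Since $O$ is connected and contains $x^0$, no point of $O$ is recovered.

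If $x\in\mathbb R^T$ and $\Delta(\Phi x)|T\in O$, then $x=\Delta(\Phi x)$ would be a recovered point of $O$. Hence Lemma 2.1 applies to $x\mapsto\Delta(\Phi x)|T$, and we finish as in Theorem 2.3. □

For basis pursuit we can describe how the instability builds up below the order. Let $C_s$ be the least constant such that
$$\|w-x\|_1\le C_s\|e\|_q\qquad\text{for all }x\in\Sigma_s,\ e\in\mathbb R^d,\ w\in\Delta_1(\Phi x+e).$$

**Theorem 2.5.** *If $\Delta_1$ has order $k$ and $1\le s<k$, then*
$$\frac{k}{4(k-s)}\le C_s\le\frac{3d}{k-s}.$$

*Proof.* Take $x,w$ from Proposition 2.2 and let $z$ keep the $s$ coordinates of $x$ of largest modulus. Then
$$\|w-z\|_1\ge\|z\|_1>0,\qquad\|\Phi(x-z)\|_q\le\frac{k+1-s}{s}\|z\|_1.$$
So $C_s\ge s/(k+1-s)$. The signal $0$ shows that $C_s\ge1$. Averaging these two bounds gives $C_s\ge(k+1)/(2(k+1-s))$, which implies the lower estimate.

For the upper estimate put
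$$\rho_m=\max\{\|h|S\|_1:\ h\in\ker\Phi,\ \|h\|_1\le1,\ \#S\le m\}.$$
For $h\in\ker\Phi$ the vectors $h|S$ and $-h|S^c$ give the same data, so $\rho_k\le\frac12$.

By convexity, $\rho_s$ is attained at an extreme point $h$ of $\ker\Phi\cap B_1^N$. This $h$ has at most $d+1$ non-zero coordinates. Otherwise some non-zero $g\in\ker\Phi$ supported in $\operatorname{supp}h$ would be orthogonal to $\operatorname{sign}h$, and $h\pm\theta g$ would lie in $B_1^N$ for small $\theta$. In particular $k\le d$.

After the $s$ largest coordinates of $h$, the next $k-s$ carry at least the fraction $(k-s)/(d+1-s)$ of the remaining mass. Therefore
$$\tfrac12\ge\rho_k\ge\rho_s+(1-\rho_s)\frac{k-s}{d+1-s}\ge\rho_s+\frac{k-s}{2d}.\tag{6}$$

The rest is the usual null space argument [5]. Let $x\in\Sigma_s$ have support $S$, and choose $v$ with $\Phi v=e$ and $\|v\|_1=\|e\|_q$. Let $w\in\Delta_1(\Phi x+e)$ and put $g=x+v-w\in\ker\Phi$. From $\|w\|_1\le\|x+v\|_1$ and the triangle inequality we get
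$$(1-2\rho_s)\|g\|_1\le\|g|S^c\|_1-\|g|S\|_1\le2\|v\|_1.$$
By (6), $\|w-x\|_1\le\|v\|_1+\|g\|_1\le\big(1+\frac{2d}{k-s}\big)\|e\|_q\le\frac{3d}{k-s}\|e\|_q$. □

Thus for every matrix with $k\ge cd$, the constant $C_s$ is comparable to $(1-s/k)^{-1}$. A blow-up of this type at the recovery threshold is known for Gaussian matrices and Gaussian noise [9].

Theorem 2.3 produces one bad minimiser. For the classical decoders, no choice among the minimisers avoids the problem.

**Corollary 2.6.** *Let $\Delta_1$ have order $k\ge2$. Let $\Delta$ be any single-valued selection of $\Delta_1$, of $\Delta^\epsilon$ with fixed $\epsilon>0$, or of the Lasso with fixed $\lambda>0$. Then $\operatorname{Lip}\Delta\ge\frac12\sqrt{k-1}$.*

*Proof.* Suppose that $L=\operatorname{Lip}\Delta$ is finite. The maps $D_R(y)=\Delta(Ry)/R$ are $L$-Lipschitz and satisfy $\|D_R(y)\|_1\le\|y\|_q$. In the three cases $\|y-\Phi D_R(y)\|_2$ is at most $0$, $\epsilon/R$ and $(\|y\|_q/(\lambda R))^{1/2}$ respectively. By the Arzelà–Ascoli theorem, along some sequence $R\to\infty$ they converge to an $L$-Lipschitz selection $D$ of $\Delta_1$.

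Choose $x^0,T,O$ for $\Delta_1$ as in Proposition 2.2. We never have $D(y)|T\in O$, since the vector $u$ in (2) would then show that $x^0$ is recovered. Lemma 2.1 gives a non-zero $x\in\mathbb R^T$ with $D(\Phi x)|T=-\alpha x$.

Let $z$ keep the $k-1$ largest coordinates of $x$. Theorem 2.5 with $e=0$ gives $D(\Phi z)=z$. Hence
$$\|z\|_2\le\|D(\Phi x)-D(\Phi z)\|_2\le L\|\Phi(x-z)\|\le\frac{2L\|z\|_2}{\sqrt{k-1}}.\qquad\square$$

## 3 Examples and comments

From now on $\mathbb R^d$ carries the euclidean norm. We use two elementary facts.

First, suppose that a continuous map agrees at each point with one of finitely many $L$-Lipschitz maps. Then it is $L$-Lipschitz. Indeed, near a given point only those maps occur which agree with it at that point, and the resulting local bounds add up along segments.

Second, if $\mathbf 1=(1,\dots,1)\in\mathbb R^t$, $t\ge2$ and $\langle c,\mathbf 1\rangle=1$, then
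$$\text{the map }v\mapsto v-\langle c,v\rangle\mathbf 1\text{ has norm }\sqrt t\,\|c\|_2.\tag{7}$$
This map annihilates $\mathbf 1$, so its norm is attained at a unit vector $v\perp\mathbf 1$. For such $v$ the squared length of the image is $1+t\langle c,v\rangle^2$, whose maximum is $1+t(\|c\|_2^2-1/t)$.

**Examples.** We show that the order $\sqrt k$ in Theorem 2.3 cannot be improved.

*Example 1.* Let $d=2k$ and $N=2k+1$, and let the columns be the unit vertices of a regular simplex centred at $0$. The kernel is spanned by $\mathbf 1$, so
$$\Delta_1(\Phi x)=x-\operatorname{median}(x)\mathbf 1.$$
This decoder has order $k$. It is continuous and its linear pieces are $x\mapsto x-x_j\mathbf 1$. By (7) they have norm $\sqrt N$. Since $\|\Phi x\|_2=\sqrt{N/d}\,\|x\|_2$ for $x\perp\mathbf 1$, we get $\operatorname{Lip}\Delta_1=\sqrt{2k}$.

*Example 2.* Let $\Phi$ have unit columns with $|\langle\phi_i,\phi_j\rangle|\le1/(16k^2)$ for $i\ne j$. Normalised random sign vectors give such matrices with $d=O(k^4\log N)$; if necessary we replace $\mathbb R^d$ by their span. Take $F=\lambda\|\cdot\|_2$ with $\lambda^2=k+\frac12$. We show that $\Delta_F$ is single-valued, has order $k$, and satisfies $\operatorname{Lip}\Delta_F\le4\sqrt k$.

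Let $\#S\le k+1$, let $\Phi_S$ be the corresponding submatrix and put $G=\Phi_S^{\mathsf T}\Phi_S$. Then $\|G-I\|\le1/(16k)$, so $\|G^{-1}-I\|\le1/(15k)$. For a sign vector $\sigma\in\{\pm1\}^S$ the number $p=\langle G^{-1}\sigma,\sigma\rangle$ therefore satisfies $|p-\#S|\le\frac14$.

Any $u$ with $\Phi_S^{\mathsf T}u=\sigma$ has $\|u\|_2^2\ge p$, whereas subgradients of $F$ have $\|u\|_2^2\le k+\frac12$. So (2) shows that all minimisers lie in $\Sigma_k$. Conversely, for $\#S\le k$ the vector $u=\Phi_SG^{-1}\sigma$ has $\|u\|_2^2=p<\lambda^2$, and $|\langle\phi_j,u\rangle|\le1/(15k)$ for $j\notin S$. So all of $\Sigma_k$ is recovered.

Now let $w\ne0$ be a minimiser for $y$, with support $S$, signs $\sigma$ and residual $r=y-\Phi w$. By (2) we have $\Phi_S^{\mathsf T}r=\lambda^{-1}\|r\|_2\,\sigma$, which holds trivially if $r=0$. Let $Q$ be the orthogonal projection onto the complement of the range of $\Phi_S$. Then $\|r\|_2^2=\|Qy\|_2^2+\lambda^{-2}p\|r\|_2^2$, and so
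$$w|S=G^{-1}\Phi_S^{\mathsf T}y-\frac{\|Qy\|_2}{\sqrt{\lambda^2-p}}\,G^{-1}\sigma.\tag{8}$$
The convex set $\Delta_F(y)$ is thus finite, so it is a single point. Continuity follows as in Proposition 2.2. Since $\lambda^2-p\ge\frac14$, each map (8) has Lipschitz constant at most $\frac{16}{15}(1+2\sqrt k)\le4\sqrt k$. Hence so does $\Delta_F$.

**Improving the decoder.** By Theorem 2.3, no change of the matrix and no choice of auxiliary columns brings the Lipschitz constant below $\sqrt k$. The next theorem shows what can be achieved by giving up the form (1) and allowing spare coordinates in the output.

**Theorem 3.1.** *Let $1\le k\le s<N$ and let $\Phi$ have RIP$(\max(2k,s+1),\delta)$. Let $L$ be the infimum of $\operatorname{Lip}\Delta$ over all maps $\Delta:\mathbb R^d\to\Sigma_s$ with $\Delta(\Phi x)=x$ for $x\in\Sigma_k$. Then*
$$\frac1{1+\delta}\sqrt{\frac{s+1}{s+1-k}}\le L\le\frac1{1-\delta}\sqrt{\frac{s+1}{s+1-k}}.$$

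*Proof.* Put $t=s+1$ and fix any $T$ with $\#T=t$. Let $\Delta$ be a Lipschitz map as in the statement. The vector $\Delta(\Phi x)|T$ always has a zero coordinate, so Lemma 2.1 gives a unit vector $x\in\mathbb R^T$ with $\Delta(\Phi x)|T=-\alpha x$.

Let $x'$ keep the $k$ largest coordinates of $x$ and put $a=\|x'\|_2$. Then $a^2\ge k/t$. Also $a<1$, since $x$ is not recovered. The vector $z=x'/a^2\in\Sigma_k$ satisfies
$$\|\Delta(\Phi x)-z\|_2\ge\|z\|_2=\frac1a,\qquad\|x-z\|_2=\frac{\sqrt{1-a^2}}a.$$
As $x-z\in\Sigma_t$, we conclude that
$$(1+\delta)\operatorname{Lip}\Delta\ge(1-a^2)^{-1/2}\ge\sqrt{t/(t-k)}.$$

For the upper bound we start as in [6]. The inverse of $\Phi$ on $\Phi(\Sigma_k)$ is $(1-\delta)^{-1}$-Lipschitz. By Kirszbraun's theorem [10] it extends to a map $E:\mathbb R^d\to\mathbb R^N$ with the same constant.

We follow $E$ by soft thresholding at a level determined by the vector itself. A similar device for matrices of rank one appears in [1]. Let $x_1^*\ge x_2^*\ge\dots$ be the ordered moduli of the coordinates of $x$, and put
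$$\tau(x)=\frac1{t-k}\sum_{i=k+1}^tx_i^*,\qquad H(x)_j=\operatorname{sign}(x_j)\,(|x_j|-\tau(x))_+.$$
On $\Sigma_k$ we have $\tau=0$, so $H$ is the identity there. Since $\tau(x)\ge x_t^*$, the values of $H$ lie in $\Sigma_s$.

The map $H$ is continuous and piecewise linear. Up to signs and a permutation, each piece is a restriction to $t$ coordinates, followed by the map (7) and a coordinate projection. Here $c$ has $t-k$ entries equal to $1/(t-k)$ and all others zero. Thus $\operatorname{Lip}H\le\sqrt{t/(t-k)}$, and $\Delta=H\circ E$ is as required. □

With $s=2k-1$ this gives the constant $\sqrt2/(1-\delta)$. Exact recovery, sparse output and a bounded Lipschitz constant are therefore compatible for every such matrix. The obstruction in Theorem 2.3 comes from the form of the program (1).

**Geometric remarks.** Suppose that $\|\phi_j\|_2\le1$ and that $K=\Phi(B_1^N)$ is a simplicial polytope with the $2N$ distinct vertices $\pm\phi_j$. On the cone over a facet with index set $S$, the decoder $\Delta_1$ equals $\Phi_S^{-1}$. So $\operatorname{Lip}\Delta_1$ is the maximum of $\|\Phi_S^{-1}\|$ over the facets. The order of $\Delta_1$ is the largest $k$ for which $K$ is centrally $k$-neighbourly [8].

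Theorem 2.3 thus says that every such polytope has a facet whose vertex matrix has a singular value at most $k^{-1/2}$. The Kolmogorov width criterion of [16, Proposition 3.1] controls the distance of the facets from the origin, and this suffices for robustness at very sparse signals. The Lipschitz constant depends on their shape as well, and neighbourliness forces one of the cones to be thin.

One question remains open here. Example 1 uses $\Delta_1$ but has $N=d+1$, while Example 2 allows $N\gg d$ but uses another fidelity. For $\Delta_1$ itself with $N\ge2d$ we have proved only the lower bound. We do not know whether any such matrices attain the order $\sqrt k$, or even a power of $k$.
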